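# On the Equivalence of Contraction and Lifted Quadratic Stability for Systems with Inputs: Two Dimension Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines in which dimensions incremental exponential stability of a system with inputs can always be certified in the manner of the Koopman approach. Such a certificate lifts the state by observables that depend on neither input nor time, and uses one quadratic form in the lifted space. We consider vector fields that are $C^2$ in the state, on a compact invariant domain in $\mathbb R^n$, with inputs in a compact set. The observables may be any continuous map into any Hilbert space.

If the lifted dynamics may be nonlinear, a certificate always exists for $n\le3$, while for each $n\ge4$ a consensus-type network has none. If they must be linear, with input-dependent coefficients, a certificate always exists for $n=1$, while a planar polynomial system that contracts the Euclidean metric has none.

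The result for $n\le 3$ rests on an equivalence valid in all dimensions. An incrementally exponentially stable system has a bi-Hölder certificate that tolerates $C^1$-small perturbations if and only if it contracts a weighted geometric mean of Euclidean norms. We also obtain finite-dimensional lifts of sampled systems for $n\le3$, and a dictionary-independent lower bound on the conditioning of approximate, quadratically stable Koopman models of the planar example.

## I. Introduction

A stable linear system has a quadratic Lyapunov function. Applied to the difference of two states, the same form shows that the system forgets its initial condition under every input. The Koopman approach and contraction analysis carry this argument to nonlinear systems in opposite ways. The first keeps the form constant and replaces the state by observables $\phi(x)$. The second keeps the state and lets the form, or more generally a norm, vary from point to point [2], [3].

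Yi and Manchester [1] showed that the two are essentially interchangeable for autonomous systems. An immersion $\phi$ into a stable linear system with Lyapunov matrix $P$ gives the contraction metric $\Phi^\top P\Phi$, where $\Phi=\partial\phi/\partial x$. Conversely, contraction on a compact set gives such an immersion.

Their time-varying results use observables $\phi(x,t)$, so for a system with inputs they give a different lift for each input signal. Identification and control need a single lift, chosen before the input is known. The usual model and stability test are

$$\dot z=A(u)z+b(u),\qquad A(u)^\top P+PA(u)\preceq-2\mu P,\qquad z=\phi(x).\tag{1}$$

They yield the incremental Lyapunov function

$$(\phi(x)-\phi(y))^\top P\,(\phi(x)-\phi(y)).\tag{2}$$

We ask whether every incrementally exponentially stable system has a model (1), and if not, whether it at least has a Lyapunov function (2). To make the answer independent of any dictionary, we allow infinitely many observables and require only continuity.

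Earlier work does not decide these questions. Without inputs, Mauroy and Mezić [4] obtained contracting distances from Koopman eigenfunctions, and linearizing embeddings are well understood [5], [6]. With inputs, exact linear time-invariant lifts require a special structure [7]. Bilinear models on reproducing kernel Hilbert spaces are more widely available [8], but the existence of a model does not supply a common $P$.

For stability of a common *equilibrium*, a change of coordinates generally produces a quadratic Lyapunov function [9]. Polynomial lifts do so for switched linear systems [10], and Koopman methods give sufficient conditions for switched nonlinear systems [11]. The function (2), however, must decrease for all *pairs* of trajectories. We show that this brings in the geometry of $L_0$ developed by Kalton, Koldobsky, Yaskin and Yaskina [12], which changes between dimensions three and four.

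Under the smoothness and compactness conditions of Assumption 1, the answer for incrementally exponentially stable systems is as follows.

| Certificate in some Hilbert space | $n=1$ | $n=2,3$ | $n\ge4$ |
|---|---|---|---|
| Lyapunov function of the form (2) | always exists | always exists | can fail |
| Linear lifted dynamics with a common $P$ | always exists | can fail | can fail |

Our contributions are the following.

1) In every dimension, we characterize the systems having a certificate (2) that is bi-Hölder and robust to $C^1$-small perturbations (Theorem 1).

2) We prove that every incrementally exponentially stable system with $n\le3$ has such a certificate (Theorem 2). For each $n\ge4$ we give one for which no continuous injective $\phi$ makes (2) even nonincreasing (Theorem 3).

3) We prove that contraction implies the existence of a quadratically stable Koopman model for $n=1$ (Theorem 4), and that this fails for $n\ge2$, even for the contraction metric $M=I$ (Theorem 5).

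4) For the planar counterexample, we show that a quadratically stable model with residual $\varepsilon$ needs observables with bi-Lipschitz distortion at least $\exp(c\,\varepsilon^{-1/3}-3)$, however many are used (Theorem 5).

*Notation.* We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $|\cdot|_\infty$ for the maximum norm, and $|v|_P=(v^\top Pv)^{1/2}$. The norm of a real Hilbert space $\mathcal H$ is $\|\cdot\|$. We set $a\vee b=\max\{a,b\}$. A dot denotes the derivative along solutions. The positive constants $c,C$ may change between occurrences.

Section II gives definitions and tools. Section III treats the certificate (2), and Section IV the model (1). Further consequences, examples and conclusions follow in Sections V–VII.

## II. Preliminaries

We study the system

$$\dot x=f(x,u),\qquad x\in\mathbb R^n,\tag{3}$$

with measurable inputs $u(t)\in\mathcal U$. The following is assumed throughout.

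**Assumption 1.** The set $\mathcal U$ is a compact subset of a Euclidean space. The map $f$ and its first two derivatives in $x$ are continuous. The set $\mathcal X$ is the closure of a nonempty, bounded, connected open set, and it is forward invariant for all inputs.

After a cutoff outside a neighborhood of $\mathcal X$, we may suppose that $f=0$ for large $|x|$. The flow map from time $0$ to time $t$ is denoted by $X_t^u$.

A *$\delta$-perturbation* of (3) is a system $\dot x=f(x,u)+e(x)$ with $e\in C^1$ and $|e|+|\partial_xe|\le\delta$ on $\mathbb R^n$. A *variational solution* $(x(t),v(t))$ consists of a solution and a nonzero solution of the linearization along it.

### A. Contraction Analysis with Inputs

**Definition 1.** The system (3) is *incrementally exponentially stable* (IES) if there are $\kappa,\lambda>0$ such that
$$|X_t^u(x)-X_t^u(y)|\le\kappa e^{-\lambda t}|x-y|$$
for all $x,y\in\mathcal X$, all $t\ge0$ and all inputs.

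The next lemma is a converse Lyapunov statement of a standard kind; compare [13], [14]. It is proved in the Appendix.

**Lemma 1.** Let (3) be IES.

(i) There are an open set $\mathcal O\supset\mathcal X$, a number $\delta>0$ and a continuous function $N(x,v)$, which is a norm in $v$, with the following property. Along variational solutions in $\mathcal O$ of every $\delta$-perturbation, $e^{\lambda t/4}N$ is nonincreasing.

(ii) For every $r>0$ there is a smooth symmetric function $V$ on $\mathbb R^n\times\mathbb R^n$ such that $V<0$ on the diagonal, $V>0$ for $|x-y|\ge r$, and $\dot V<0$ on $\mathcal X^2\cap\{V\ge0\}$ for all $u\in\mathcal U$.

The metrics that correspond to (2) turn out to be the following.

**Definition 2.** A *product metric* is a function
$$F(x,v)=\prod_{j=1}^J|v|_{P_j}^{\,w_j(x)},$$
where the $P_j\succ0$ are constant and the $w_j$ are smooth positive functions near $\mathcal X$ with $\sum_jw_j=1$. It is a *product contraction metric* if, for some $\lambda_0>0$, we have $\dot F\le-\lambda_0F$ along variational solutions at all $x\in\mathcal X$, $v\ne0$, $u\in\mathcal U$.

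### B. Quadratic Lifts and Koopman Lifts

We absorb $P$ into the inner product. For a map $\phi:\mathcal X\to\mathcal H$, put $D(x,y)=\|\phi(x)-\phi(y)\|^2$ and consider these conditions.

- **C1** (*embedding*) $\phi$ is continuous and injective.
- **C2** (*quadratic stability*) There is $\mu>0$ such that $D(X_t^u(x),X_t^u(y))\le e^{-2\mu t}D(x,y)$ for all $x,y\in\mathcal X$, $t\ge0$ and $u$.
- **C3** (*linear quadratic stability*) There is $\mu>0$ such that, for each $t\ge0$ and $u$, some linear operator $S$ with $\|S\|\le e^{-\mu t}$ satisfies
$$\phi(X_t^u(x))-\phi(X_t^u(y))=S\,(\phi(x)-\phi(y)),\qquad x,y\in\mathcal X.$$

Condition **C3** implies **C2**. It holds for the model (1), with $S$ the transition matrix, and it places no restriction on how the lifted dynamics depend on $u$.

**Definition 3.** A map satisfying **C1** and **C2** is a *quadratic lift*. A map satisfying **C1** and **C3** is a *Koopman lift*. A quadratic lift is *regular* if it extends to an open set $\mathcal O\supset\mathcal X$ so that the following hold.

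- **C1′** (*nondegeneracy*) For some $\alpha\in(0,2]$ and $c_1,c_2>0$, we have $c_1|x-y|^\alpha\le D(x,y)\le c_2|x-y|^\alpha$ on $\mathcal O^2$.
- **C2′** (*robustness*) For some $\mu,\delta>0$, the function $e^{2\mu t}D(x(t),y(t))$ is nonincreasing along any two solutions in $\mathcal O$, with a common input, of any $\delta$-perturbation.

For $\alpha=2$, condition **C1′** is the metric counterpart of the uniform immersion condition in [1].

### C. Kernels and Geometric Means of Euclidean Norms

A symmetric kernel $k$ is *positive definite* if $\sum c_ic_jk(x_i,x_j)\ge0$ for all finite families. A symmetric kernel $D$ that vanishes on the diagonal is of *negative type* if $\sum c_ic_jD(x_i,x_j)\le0$ whenever $\sum c_i=0$. We use these classical facts [15].

- Positive definite kernels are exactly the kernels $\langle\phi(x),\phi(y)\rangle$. Kernels of negative type are exactly the kernels $\|\phi(x)-\phi(y)\|^2$.
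- Sums and products of positive definite kernels are positive definite.
- If $D$ is of negative type, then $e^{-sD}$ is positive definite for $s>0$.
- The kernel $|x-y|_P^\alpha$ is of negative type for $0<\alpha\le2$.

Let $\mathcal E_n$ be the closure, under uniform convergence on $\mathbb R^n\setminus\{0\}$, of the convex hull of the functions $v\mapsto\log|v|_P$ with $P\succ0$. Adding a constant preserves $\mathcal E_n$, since it amounts to rescaling $P$.

**Lemma 2** [12]. If $n\le3$, the logarithm of every norm on $\mathbb R^n$ belongs to $\mathcal E_n$.

In the words of [12], every origin-symmetric convex body in $\mathbb R^3$ arises from the Euclidean ball by linear maps, geometric means of norms, and limits in the radial metric. The cases $n=1,2$ follow by restriction.

## III. Main Results for Quadratic Lifts

We begin with an equivalence that holds in every dimension.

**Theorem 1.** Under Assumption 1, the following are equivalent.

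(a) The system (3) has a regular quadratic lift.

(b) The system (3) is IES and has a product contraction metric.

The two implications are proved in the next two subsections.

### A. Lifting Implies Contraction in a Product Metric

We first show how to smooth a robust differential Lyapunov function without leaving $\mathcal E_n$.

**Lemma 3.** Let $\mathcal O\supset\mathcal X$ be open, and let $L$ be continuous on $\mathcal O\times(\mathbb R^n\setminus\{0\})$ with $L(x,\cdot)\in\mathcal E_n$ for each $x$. Suppose that, for some $\lambda_1,\delta>0$, the function $L+\lambda_1t$ is nonincreasing along variational solutions in $\mathcal O$ of every $\delta$-perturbation with constant input. Then (3) has a product contraction metric.

*Proof.* The affine group acts on pairs by $\gamma(x,v)=(Ax+\xi,Av)$, where $\gamma=(A,\xi)$. It takes variational solutions of $f(\cdot,u)$ to variational solutions of the vector field $z\mapsto Af(A^{-1}(z-\xi),u)$. For $\gamma$ near the identity, this field is a $\delta$-perturbation for every $u\in\mathcal U$. Hence $L\circ\gamma+\lambda_1t$ is nonincreasing along variational solutions of $f(\cdot,u)$ near $\mathcal X$.

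Fix a compact neighborhood $\mathcal K\subset\mathcal O$ of $\mathcal X$. Let $\rho$ be a smooth probability density with respect to right Haar measure, supported sufficiently near the identity. For a continuous function $E$, set $\mathcal SE=\int(E\circ\gamma)\rho(\gamma)\,d\gamma$. Then
$$\mathcal SE(\gamma'p)=\int E(\gamma p)\,\rho(\gamma\gamma'^{-1})\,d\gamma .$$
For $p=(x,v)$ with $v\neq0$, the map $\gamma'\mapsto\gamma'p$ is a submersion. So $\mathcal SE$ is smooth, and its first derivatives at $x\in\mathcal X$, $|v|=1$ are bounded by $C\sup|E|$, with the supremum taken over $x\in\mathcal K$, $v\ne0$. In particular, $\mathcal SL$ is smooth and $\frac{d}{dt}\mathcal SL\le-\lambda_1$ over $\mathcal X$.

Given $\epsilon>0$, uniform continuity and a smooth partition of unity give a finite sum
$$L^0(x,v)=\sum_jw_j(x)\log|v|_{P_j},\qquad w_j\ge0,\quad\sum_jw_j=1,$$
with $|L-L^0|\le\epsilon$ for $x\in\mathcal K$, $|v|=1$. The difference is homogeneous of degree zero, so the bound holds for all $v\ne0$. Therefore $\frac d{dt}\mathcal SL^0\le-\lambda_1+C\epsilon$, which is negative for small $\epsilon$.

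Functions of the same form as $L^0$ make up a convex class that contains each $L^0\circ\gamma$. Moreover, $L^0\circ\gamma$ depends continuously on $\gamma$ in the $C^1$ norm on compact sets. A Riemann sum for $\mathcal SL^0$ is thus a member of the class whose derivative has a negative upper bound. Finally, mix its weights with a small multiple of the uniform weights to make them positive, and take the exponential. ∎

*Proof of Theorem 1, (a)⇒(b).* Conditions **C1′** and **C2** give IES with $\kappa=(c_2/c_1)^{1/\alpha}$ and $\lambda=2\mu/\alpha$. Since $\phi$ need not be differentiable, we construct the metric by averaging over positions and scales.

*Step 1: averaging over positions.* Let $\rho$ be a smooth probability density on $\mathbb R^n$ with small support, and put
$$\bar D(x,y)=\int D(x+\xi,y+\xi)\rho(\xi)\,d\xi .$$
On a smaller neighborhood $\mathcal O'$ of $\mathcal X$, this kernel is of negative type and satisfies **C1′**. For constant inputs it satisfies **C2′** with $\delta/2$, because a small translate of a $\delta/2$-perturbation is a $\delta$-perturbation.

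Define $H_r(x,v)=r^{-\alpha}\bar D(x,x+rv)$. On compact subsets of $\mathcal O'\times\mathbb R^n$, and for small $r$,
$$|\partial_xH_r|\le C|v|^\alpha,\qquad \big|H_r(x,v)^{1/2}-H_r(x,v')^{1/2}\big|\le C|v-v'|^{\alpha/2}.$$
The first bound follows by differentiating $\rho$. The second is the triangle inequality for $\bar D^{1/2}$. So the family $H_r$ is locally bounded and equicontinuous.

*Step 2: averaging over scales.* By the Arzelà–Ascoli theorem, the averages $\frac1T\int_T^{2T}H_{e^{-s}}\,ds$ converge locally uniformly to a function $G$ along some sequence $T\to\infty$. We have $c_1|v|^\alpha\le G\le c_2|v|^\alpha$. The identity $H_r(x,av)=a^\alpha H_{ar}(x,v)$ gives $G(x,av)=a^\alpha G(x,v)$ for $a>0$.

By equicontinuity,
$$r^{-\alpha}\bar D(x+rp,x+rq)=H_r(x,q-p)+o(1)\qquad(r\to0).$$
Hence $(p,q)\mapsto G(x,q-p)$ is symmetric and of negative type.

Let $\Psi$ be the time-$t$ map of a $\delta/2$-perturbation with constant input, and suppose the solution from $x$ stays in $\mathcal O'$ on $[0,t]$. For small $r$,
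$$H_r\Big(\Psi(x),\frac{\Psi(x+rv)-\Psi(x)}r\Big)\le e^{-2\mu t}H_r(x,v).$$
Using equicontinuity again and averaging, we get $G(\Psi(x),\partial_x\Psi(x)v)\le e^{-2\mu t}G(x,v)$. So $L=\alpha^{-1}\log G$ has the decay required in Lemma 3, with $\lambda_1=2\mu/\alpha$.

*Step 3: $L(x,\cdot)\in\mathcal E_n$.* We use the classical argument with stable random vectors; compare [12], [16]. Fix $x$. By Bochner's theorem, $e^{-G(x,\cdot)}$ is the characteristic function of a random vector $Z$. By homogeneity, $Z^\top v$ has the law of $G(x,v)^{1/\alpha}Z_0$, where $Z_0$ is a standard symmetric $\alpha$-stable variable.

The variable $\log|Z_0|$ is integrable. So is $\log|Z|$, because $|Z_1|\le|Z|\le\sum_i|Z_i|$. With $\Theta=Z/|Z|$ and a real constant $c_0$, we obtain
$$L(x,v)=c_0+\mathbb E\log|\Theta^\top v| .$$
The functions $c_0+\frac12\mathbb E\log\big((\Theta^\top v)^2+\epsilon|v|^2\big)$ lie in $\mathcal E_n$ and decrease to $L(x,\cdot)$ as $\epsilon\downarrow0$. By Dini's theorem the convergence is uniform on the unit sphere, and hence on $\mathbb R^n\setminus\{0\}$. Lemma 3 now applies. ∎

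### B. Contraction in a Product Metric Implies Lifting

A product metric yields a kernel that decreases for nearby pairs of states. The next lemma lets us correct it for distant pairs without losing positive definiteness. A related large-parameter positivity property of exponential distance kernels appears in [17].

**Lemma 4.** Let $\chi\ge0$ be a smooth symmetric function on $\mathbb R^n\times\mathbb R^n$ that vanishes near the diagonal, and let $\mathcal K\subset\mathbb R^n$ be compact. Then $e^{-s(|x-y|+\chi(x,y))}$ is positive definite on $\mathcal K$ for all large $s$.

*Proof.* Choose a smooth compactly supported $\zeta$ equal to $1$ on $\mathcal K$. On $\mathcal K^2$ the kernel equals $e^{-s|x-y|}+R_s$, where
$$R_s(x,y)=\zeta(x)\zeta(y)\,e^{-s|x-y|}\big(e^{-s\chi(x,y)}-1\big).$$
Let $\nu$ be a finitely supported signed measure on $\mathcal K$. Put $p(\xi)=(1+|\xi|^2)^{-(n+1)/2}$ and $I=\int p\,|\hat\nu|^2d\xi$. The Fourier transform of $e^{-s|v|}$ is a multiple of the Poisson kernel, so for $s\ge1$,
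$$\iint e^{-s|x-y|}d\nu\,d\nu=c_n\int\frac{s\,|\hat\nu(\xi)|^2}{(s^2+|\xi|^2)^{(n+1)/2}}\,d\xi\ge c_ns^{-n}I.\tag{4}$$

The function $R_s$ is smooth. It is supported in a fixed compact set on which $|x-y|\ge r_0>0$. Its derivatives of order at most $q$ are therefore $O(s^qe^{-sr_0})$. For a suitable $q=q(n)$, integration by parts gives $|\hat R_s(\xi,\eta)|\le Cs^qe^{-sr_0}p(\xi)p(\eta)$. Since $p$ is integrable, Fourier inversion and the Cauchy–Schwarz inequality give
$$\Big|\iint R_s\,d\nu\,d\nu\Big|\le Cs^qe^{-sr_0}\Big(\int p\,|\hat\nu|\,d\xi\Big)^2\le Cs^qe^{-sr_0}I .$$
The constants do not depend on $\nu$, so (4) dominates for large $s$. ∎

*Proof of Theorem 1, (b)⇒(a).* Let $F$ be a product contraction metric.

*Step 1: from a geometric mean to a power mean.* Put $G(x,v)=\sum_jw_j(x)|v|_{P_j}^\alpha$. Since $\sum_j\dot w_j=0$,
$$\frac{\dot G}\alpha=\sum_j\dot w_j\frac{|v|_{P_j}^\alpha-1}{\alpha}+\sum_jw_j|v|_{P_j}^\alpha\,\frac d{dt}\log|v|_{P_j}.$$
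As $\alpha\to0$, this tends to $\frac d{dt}\log F$, uniformly for $x\in\mathcal X$, $|v|=1$ and $u\in\mathcal U$. By homogeneity, we can fix $\alpha\in(0,1)$ such that $\dot G\le-c|v|^\alpha$ over $\mathcal X$.

*Step 2: nearby pairs.* Let $a_j=\sqrt{w_j}$. The kernel $\sum_ja_j(x)a_j(y)\exp(-|x-y|_{P_j}^\alpha)$ is positive definite and equals $1$ on the diagonal. One minus this kernel is therefore of negative type, and it equals
$$W_1(x,y)=\frac12\sum_j\big(a_j(x)-a_j(y)\big)^2+\sum_ja_j(x)a_j(y)\Big(1-e^{-|x-y|_{P_j}^\alpha}\Big).$$

Set $W_0=W_1+|x-y|$. In the coordinates $x$ and $v=y-x$ we have $W_0=G+E$, where
$$|E|+|\partial_xE|+|v|\,|\partial_vE|=O(|v|^{2\alpha}+|v|)=o(|v|^\alpha).$$
Along two solutions of (3), $\dot v=\partial_xf(x,u)v+O(|v|^2)$. Hence $\dot W_0=\dot G+o(|v|^\alpha)$, where $\dot G$ is the variational derivative from Step 1. A $\delta$-perturbation changes $\dot W_0$ by at most $C\delta|v|^\alpha$.

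Thus there are $r,\delta>0$ and a bounded open set $\mathcal O\supset\mathcal X$ such that, for every $\delta$-perturbation,
$$\dot W_0\le-c|x-y|^\alpha\qquad\text{for }x,y\in\bar{\mathcal O},\quad 0<|x-y|\le r.\tag{5}$$

*Step 3: distant pairs.* Take $V$ from Lemma 1(ii) for this $r$. By compactness, after shrinking $\mathcal O$ and $\delta$ we have $\dot V\le-c$ on $\bar{\mathcal O}^2\cap\{V\ge0\}$ for every $\delta$-perturbation.

Let $\chi=C_0e^{-1/V}$ where $V>0$, and $\chi=0$ elsewhere. Then $\dot\chi\le0$ on $\bar{\mathcal O}^2$. Where $|x-y|\ge r$, we have $\dot\chi\le-cC_0$, while $\dot W_0$ is bounded. For large $C_0$, it follows from (5) that $W=W_0+\chi$ satisfies
$$c|x-y|^\alpha\le W\le C|x-y|^\alpha,\qquad\dot W\le-c|x-y|^\alpha\tag{6}$$
for all distinct $x,y\in\bar{\mathcal O}$.

*Step 4: the observables.* By Lemma 4, both factors of
$$e^{-sW}=e^{-sW_1}\,e^{-s(|x-y|+\chi)}$$
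are positive definite on $\bar{\mathcal O}$ for some large $s$. So $e^{-sW(x,y)}=\langle\phi(x),\phi(y)\rangle$ for a map $\phi$ into a Hilbert space, and $D=2(1-e^{-sW})$.

The function $W$ is bounded, so (6) gives **C1′**. It also gives $\dot D=2se^{-sW}\dot W\le-2\mu D$ off the diagonal, for some $\mu>0$. Distinct solutions never meet, and **C2′** follows. ∎

### C. A Converse Result up to Dimension Three

**Theorem 2.** Under Assumption 1, every IES system with $n\le3$ has a product contraction metric and a regular quadratic lift.

*Proof.* Take $N$ from Lemma 1(i) and put $L=\log N$. By Lemma 2, $L(x,\cdot)\in\mathcal E_n$ for every $x$. Lemma 3 gives a product contraction metric, and Theorem 1 gives the lift. ∎

**Remark 1.** No Riemannian contraction metric is assumed. Section VI gives a system covered by Theorem 2 that has no input-independent Riemannian contraction metric, and for which no quadratic lift is a $C^1$ immersion. The rate $\mu$ from our construction may be much smaller than $\lambda$.

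### D. Failure from Dimension Four

Consider a network of $n$ agents with signed couplings, leakage and bias inputs:
$$\dot x=-x+Ax+b .\tag{7}$$
The input $u=(A,b)$ ranges over the polytope
$$a_{ii}+\sum_{j\ne i}|a_{ij}|\le0,\qquad|a_{ij}|\le K,\qquad|b_i|\le K .$$
The cube $\mathcal X=[-K,K]^n$ is forward invariant. The distance $|x-y|_\infty$ decays at least as fast as $e^{-t}$, so (7) is IES.

**Theorem 3.** Let $n\ge4$, and let $K$ be sufficiently large. Suppose that $\phi:\mathcal X\to\mathcal H$ is continuous and that $\|\phi(x(t))-\phi(y(t))\|$ is nonincreasing along any two solutions of (7) with a common input. Then $\phi$ is constant on $Q=[0,1]^n$. In particular, (7) has no quadratic lift, regular or not.

*Proof.* Fix $h=1/8$ and $\theta=\exp(-h^6/2)$.

*Step 1: steering pairs.* We claim that, for large $K$, any pair $(x,y)$ in $Q$ can be steered to any pair $(x',y')$ in $Q$ with $0<|x'-y'|_\infty\le\theta|x-y|_\infty$. The zero input preserves $Q$ and shrinks distances, so we may assume equality.

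Define $\tau$ and $\eta$ by $e^{-\tau}=1-6\eta=\sqrt\theta$. The vector
$$z(t)=e^t\,\frac{x(t)-y(t)}{|x(0)-y(0)|_\infty}$$
obeys $\dot z=Az$ and $|z|_\infty\le1$. In time $\tau$ we must take it from a vector of norm $1$ to a given vector $z'$ of norm $1-6\eta$.

Let $k$ satisfy $e^{-k\tau/4}=\eta$. A *move with pivot $j$* lasts $\tau/4$ and applies
$$\dot z_j=0,\qquad\dot z_i=k(a_iz_j-z_i)\quad(i\ne j),\qquad|a_i|\le1 .$$
It replaces $z_i$ by $\eta z_i+(1-\eta)a_iz_j$. So it can give each $z_i$, $i\ne j$, any value of modulus at most $|z_j|-2\eta$.

Choose $j$ with $|z_j(0)|=1$, then $l$ with $|z'_l|=1-6\eta$, and then $i\notin\{j,l\}$. Proceed as follows.

1. With pivot $j$, set $z_i=1-2\eta$.
2. With pivot $i$, set $z_l=(1-4\eta)\operatorname{sign}z_l'$.
3. With pivot $l$, set all other coordinates to their targets.
4. During the last $\tau/4$, damp $z_l$ alone to $z'_l$.

Finally, choose $b=\dot y+y-Ay$ so that $y$ moves to $y'$ along a segment at constant speed. All entries of $A$ and $b$ are bounded in terms of $\theta$. This proves the claim.

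Let $\psi(r)=\max\{D(x,y):x,y\in Q,\ |x-y|_\infty\le r\}$. Its square root is the modulus of continuity of a uniformly continuous map on a convex set. So $\psi$ is continuous and nondecreasing, $\psi(0)=0$, and $\psi$ is constant for $r\ge1$. The claim gives
$$\psi(\theta|x-y|_\infty)\le D(x,y)\le\psi(|x-y|_\infty),\qquad x,y\in Q.\tag{8}$$

*Step 2: three parallel slices.* Let $\xi,\xi'$ be independent and uniform on $[0,1]^3$, and put $Y=|\xi-\xi'|_\infty$. For $0\le r\le1$,
$$\Pi(r):=\mathbb P(Y\le r)=r^3(2-r)^3 .$$
For $t\in(0,1]$ and $j=0,1,2$, let $q_j(\xi)=t(\xi,jh,0,\dots,0)\in Q$. With $(\beta_0,\beta_1,\beta_2)=(1,-2,1)$,
$$\sum_{i,j}\beta_i\beta_j\,\mathbb E\,D(q_i(\xi),q_j(\xi'))=-2\Big\|\sum_j\beta_j\,\mathbb E\,\phi(q_j(\xi))\Big\|^2\le0 .$$
We have $|q_i(\xi)-q_j(\xi')|_\infty=t(Y\vee|i-j|h)$. Hence (8) yields
$$\mathbb E\big[3\psi(\theta tY)+\psi(\theta t(Y\vee2h))-4\psi(t(Y\vee h))\big]\le0 .$$
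Equivalently,
$$\int_0^1\Gamma_\theta(s/t)\,d\psi(s)\le0\qquad(0<t\le1),\tag{9}$$
where
$$\Gamma_\theta(r)=3\,\mathbb P(\theta Y>r)+\mathbb P(\theta(Y\vee2h)>r)-4\,\mathbb P(Y\vee h>r).$$

We have $|\Gamma_\theta|\le4$, and $\Gamma_\theta(r)=0$ for $r\ge1$. With $1$ in place of $\theta$, the function $\Gamma_1$ equals $-3\Pi$ on $(0,h)$, equals $\Pi$ on $[h,2h)$, and vanishes afterwards. Therefore
$$\int_0^\infty\Gamma_1\frac{dr}r\ge\Big(\frac74\Big)^3\frac{7h^3}3-8h^3\ge4h^3.\tag{10}$$
For any positive random variable $Y'$, the integral of $\mathbb P(Y'>r)-\mathbb P(\theta Y'>r)$ against $dr/r$ is $\log(1/\theta)$. Hence
$$\int_0^\infty|\Gamma_\theta-\Gamma_1|\frac{dr}r=4\log\frac1\theta=2h^6.\tag{11}$$

*Step 3: summing over scales.* For $a\in(0,1]$, put $p(t)=\min\{1,(a/t)^3\}$. For fixed $s>0$, the function $r\mapsto p(s/r)$ is nondecreasing. It is at most $p(s)$ for $r\le1$, and at least $h^3p(s)$ at $r=h$. Since $\Gamma_1$ changes sign only at $h$, (10) and (11) give
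$$\int_0^\infty\Gamma_\theta(s/t)\,p(t)\frac{dt}t=\int_0^1\Gamma_\theta(r)\,p(s/r)\frac{dr}r\ge4h^3p(s/h)-2h^6p(s)\ge2h^6p(s).$$
The range $t>1$ contributes at most $4a^3/3$ to the left side.

Now integrate (9) against $p(t)\,dt/t$ over $(0,1]$. Fubini's theorem applies because $\int|\Gamma_\theta|\,dr/r<\infty$. We obtain
$$0\ge\int_0^1\Big(2h^6p(s)-\frac43a^3\Big)d\psi(s)\ge2h^6\psi(a)-\frac43a^3\psi(1).$$
Thus $\|\phi(x)-\phi(y)\|\le C|x-y|_\infty^{3/2}$ on $Q$. A map on a convex set with Hölder exponent greater than one is constant. ∎

**Remark 2.** The dimension enters in (10). For slices of dimension $n-1$ and small $h$, that integral has a leading term proportional to $(2^{n-1}-4)h^{n-1}$, which is positive exactly when $n\ge4$. The underlying obstruction is the one that keeps some four-dimensional norms out of $L_0$ [12]. Earlier results on positive definite functions [16], [18] concern kernels that depend exactly on a norm. Here $D$ need not be translation invariant, and strict contraction leaves the slack $\theta<1$ in (8).

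## IV. Main Results for Koopman Lifts

We now require the lifted dynamics to be linear.

### A. Contraction Implies Koopman for Scalar Systems

**Theorem 4.** Under Assumption 1, every IES system with $n=1$ has a Koopman lift.

*Proof.* Here $\mathcal X$ is an interval, and each flow map $\Psi=X_t^u$ is increasing. With $N$ from Lemma 1(i), the positive continuous function $p(x)=N(x,1)$ satisfies $p(\Psi(x))\Psi'(x)\le e^{-\lambda t/4}p(x)$ on $\mathcal X$.

Let $\mathcal H=L^2(\mathcal X,p\,dx)$, and let $\phi(x)$ be the indicator function of $[\min\mathcal X,x]$. Then **C1** holds. Define $Sz=z\circ\Psi^{-1}$ on $\Psi(\mathcal X)$ and $Sz=0$ elsewhere. This operator takes the indicator of $(y,x]$ to the indicator of $(\Psi(y),\Psi(x)]$. Moreover,
$$\|Sz\|^2=\int_{\mathcal X}z(x)^2\,p(\Psi(x))\Psi'(x)\,dx\le e^{-\lambda t/4}\|z\|^2 .$$
So **C3** holds with $\mu=\lambda/8$. ∎

### B. Failure from Dimension Two

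Put $m=3600$, $\ell=2m+1$ and $K=3\ell$. Consider the planar system
$$\begin{aligned}\dot x_1&=-x_1+g(x_2)-\Omega x_2+b_1,\\ \dot x_2&=-x_2-kx_2+\Omega x_1+b_2 .\end{aligned}\tag{12}$$
The inputs are $k\in[0,K]$, $\Omega\in[-\pi,\pi]$, a vector $b$ with $|b|\le K$, and the coefficients of a polynomial $g$. We require $\deg g\le d$, $g(0)=0$ and $|g'|\le1$ on $[-2K,2K]$.

The input set is compact and convex. The system is polynomial in the state and affine in the input. Let $\mathcal X$ and $\mathcal B$ be the closed discs of radii $2K$ and $\ell$ about the origin. On $\mathcal X$ we have $\partial_xf+\partial_xf^\top\preceq-I$, and also $|f(0,u)|\le K$. So $\mathcal X$ is forward invariant and $M=I$ is a contraction metric for all inputs. The identity map is thus a quadratic lift.

**Theorem 5.** For sufficiently large $d$, the system (12) has the following properties, for every Hilbert space $\mathcal H$.

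(i) Every bounded map $\phi:\mathcal X\to\mathcal H$ that satisfies **C3** is constant on $\mathcal B$. In particular, there is no Koopman lift.

(ii) Suppose that $|x-y|\le\|\phi(x)-\phi(y)\|\le\Lambda|x-y|$ on $\mathcal X$. Suppose also that for each input and each $t\in[0,1]$ there is a linear operator $S$ with $\|S\|\le1$ and
$$\big\|\phi(X_t^u(x))-\phi(X_t^u(y))-S(\phi(x)-\phi(y))\big\|\le\varepsilon,\qquad x,y\in\mathcal X.\tag{13}$$
Then $\varepsilon\ge10^{-5}(3+\log\Lambda)^{-3}$.

Appending states $\dot x_i=-x_i$ on $[-1,1]$ gives a system without a Koopman lift in every dimension $n\ge2$.

The idea is that a flow of (12) can place $m$ short segments almost on top of each other, with arbitrary orientations. For some orientations the lifted segments add up to a vector of relative length at most $\sqrt m$, while their images add up coherently.

*Proof.* In both cases $\phi$ is bounded and satisfies (13), with $\varepsilon=0$ in case (i). By composition, a flow map of integer duration $T$ satisfies (13) with error $T\varepsilon$. Define
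$$\omega(r)=\sup\{\|\phi(x)-\phi(y)\|:x,y\in\mathcal B,\ |x-y|\le r\}.$$

*Step 1: choice of $d$.* We claim that there is a $d$ with the following property. For all $\sigma\in\{\pm1\}^m$ and $r\in(0,1]$, some polynomial $G$ of degree at most $d$ satisfies
$$G(0)=0,\qquad G(2j\pm r/2)=\pm\sigma_jr/4\quad(1\le j\le m),\qquad|G'|\le1\text{ on }[-6K,6K].\tag{14}$$

Choose a $C^1$ function $G_\sigma$ with $G_\sigma(0)=0$, $|G_\sigma'|\le3/4$, and $G_\sigma(s)=\sigma_j(s-2j)/2$ for $|s-2j|\le1/2$. Let $I_r$ denote Lagrange interpolation at the $2m+1$ nodes in (14).

The operators $I_r$ are bounded on $C^1[-6K,6K]$, uniformly in $r$. To see this, use as data the value at $0$, together with the mean and the divided difference at each pair of nodes. These data are bounded by the $C^1$ norm. On polynomials of degree at most $2m$ they define a matrix that is continuous and invertible for $r\in[0,1]$, the case $r=0$ being Hermite interpolation.

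Take polynomials $p_\sigma$ sufficiently close to $G_\sigma$ in $C^1$. Then $G=p_\sigma+I_r(G_\sigma-p_\sigma)$ satisfies (14). There are finitely many $\sigma$, so the degrees are bounded.

*Step 2: flow maps.* We apply three phases. Inputs that are not mentioned are zero.

1. For unit time, use $g(s)=e^{-t}G(e^ts)$. This maps $(0,s)$ to $e^{-1}(G(s),s)$.
2. For an integer time $\tau\ge1$, use $k=K$. This maps $(x_1,x_2)$ to $e^{-\tau}(x_1,e^{-K\tau}x_2)$.
3. For unit time, use a constant $\Omega$ and $b(t)=e^{1-t}R_{-\Omega(1-t)}\,x_c$. Here $R_\vartheta$ is the rotation by $\vartheta$, and $x_c\in\mathcal B$. This maps $x$ to $e^{-1}R_\Omega x+x_c$.

All these inputs are admissible. The composite flow map is
$$\Psi(0,s)=x_c+e^{-2-\tau}R_\Omega\big(G(s),\,e^{-K\tau}s\big).\tag{15}$$

*Step 3: an inequality for $\omega$.* Let $r\in(0,1]$ and $\eta=\ell e^{-K\tau}$. Take distinct $x,y\in\mathcal B$ with $|x-y|\le e^{-3-\tau}r$. Put
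$$x'=(1-\eta/\ell)x,\qquad y'=(1-\eta/\ell)y,\qquad r'=2e^{2+\tau}|x'-y'|\le r .$$
Let $q_j^\pm=(0,2j\pm r'/2)\in\mathcal B$ and $z_j=\phi(q_j^+)-\phi(q_j^-)$. The average of $\|\sum_j\sigma_jz_j\|^2$ over all signs is $\sum_j\|z_j\|^2$. So we can fix $\sigma$ with
$$\Big\|\sum_j\sigma_jz_j\Big\|\le\sqrt m\,\omega(r).$$

Use (14) for this $\sigma$ and for $r'$. In (15), take $x_c=(x'+y')/2$, and let $R_\Omega$ turn the first coordinate vector into the direction of $x'-y'$. If $\sigma_j=1$, then $\Psi(q_j^+)$ is within $\eta$ of $x'$ and $\Psi(q_j^-)$ is within $\eta$ of $y'$. If $\sigma_j=-1$, the roles are exchanged.

These images lie in $\mathcal B$, within $2\eta$ of $x$ or $y$. So the operator $S$ associated with $\Psi$ satisfies
$$\|\sigma_jSz_j-(\phi(x)-\phi(y))\|\le2\omega(2\eta)+(\tau+2)\varepsilon$$
for every $j$. Average over $j$, and use $\|S\|\le1$ and $\sqrt m=60$. Taking the supremum over $x,y$ gives
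$$\omega(e^{-3-\tau}r)\le\frac{\omega(r)}{60}+2\omega(2\ell e^{-K\tau})+(\tau+2)\varepsilon.\tag{16}$$

*Step 4: iteration.* For $i\ge0$, let $r_i=\exp(4-2^{i+2})$ and $\omega_i=\omega(r_i)$. Apply (16) with $r=r_i$ and $\tau=2^{i+2}-3\ge2^i$. Since $K\ge16+\log(2\ell)$, we have $2\ell e^{-K\tau}\le r_{i+2}$. Hence
$$\omega_{i+1}\le\frac{\omega_i}{60}+2\omega_{i+2}+2^{i+2}\varepsilon .$$
Put $\Delta_i=\omega_{i+1}-\omega_i/56$. Since $27/56^2\ge1/120$, it follows that
$$\Delta_{i+1}\ge\frac{27}{56}\Delta_i-2^{i+1}\varepsilon .$$
The disc $\mathcal B$ is convex and $r_0/r_1=e^4<55$. Thus $\omega_0\le55\,\omega_1$, and so $\Delta_0\ge\omega_0/3080$. Iterating, and using $56/27<5/2$ and $\Delta_i\le\omega_{i+1}$, we get
$$\frac{\omega_0}{3080}\le3^i\omega_{i+1}+2\cdot5^i\varepsilon\qquad(i\ge0).\tag{17}$$

*Step 5: proof of (i).* Any pair in $\mathcal B$ at distance $r\in(0,e^{-1}]$ is reached from the pair $(\pm\frac12,0)$ in time $\log(1/r)$: apply the zero input and then phase 3. Therefore **C3** gives $\omega_{i+1}\le r_{i+1}^\mu\omega_0$. Since $3^ir_{i+1}^\mu\to0$, inequality (17) with $\varepsilon=0$ forces $\omega_0=0$. So $\phi$ is constant on $\mathcal B$.

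*Step 6: proof of (ii).* Here $\omega_0\ge1$ and $\omega_{i+1}\le\Lambda r_{i+1}$. Take the least $i$ with $2^i\ge3+\log\Lambda$. Using $3^i\le\exp(2^i)$, we find
$$3^i\Lambda r_{i+1}\le\exp(1-6\cdot2^i)\le e^{-17},\qquad2\cdot5^i\le16(3+\log\Lambda)^3 .$$
Substituting these bounds in (17) gives the claim. ∎

**Remark 3.** Part (ii) covers finite-dimensional models (1), with distances and residuals measured in the norm $|\cdot|_P$, and it allows $\mu=0$. For the system (12), no enlargement of the dictionary can drive the residual to zero while the distortion $\Lambda$ stays bounded.

## V. Discussions

### A. Finitely Many Observables for Sampled Systems

The lift in Theorem 2 takes values in a Hilbert space. If contraction is required only at sampling instants, finitely many observables suffice.

**Proposition 1.** Under Assumption 1, suppose that (3) has a regular quadratic lift, as it does when it is IES and $n\le3$. For each $T>0$ there are an integer $N$, a continuous injection $\tilde\phi:\mathcal X\to\mathbb R^N$ and a number $\varrho<1$ with the following property. For each input there is a map $\Xi_u:\mathbb R^N\to\mathbb R^N$, with Euclidean Lipschitz constant at most $\varrho$, such that $\tilde\phi\circ X_T^u=\Xi_u\circ\tilde\phi$ on $\mathcal X$.

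*Proof.* We use the following theorem of Gottlieb and Krauthgamer [19]. For $0<\epsilon<1/4$, every finite subset of a Hilbert space has a map $E$ into $\mathbb R^N$ with
$$\|z-z'\|^{1/2}\le|E(z)-E(z')|\le(1+\epsilon)\|z-z'\|^{1/2},$$
where $N$ depends only on $\epsilon$ and on the doubling constant of the subset.

By **C1′**, the finite subsets of $\phi(\mathcal X)$ have uniformly bounded doubling constants. A diagonal argument on a countable dense subset, followed by continuous extension, gives such a map $E$ on all of $\phi(\mathcal X)$.

Put $\tilde\phi=E\circ\phi$. Each $X_T^u$ induces a map of $\tilde\phi(\mathcal X)$ with Lipschitz constant at most $\varrho=(1+\epsilon)e^{-\mu T/2}$, which is less than one for small $\epsilon$. Kirszbraun's theorem extends this map to $\mathbb R^N$ with the same constant. ∎

### B. Other Norms on the Lifted Space

The distances in [4] have the form $(\sum_i|\phi_i(x)-\phi_i(y)|^p)^{1/p}$. For $1\le p\le2$, the $p$-th power of such a distance is of negative type. Theorem 3 therefore excludes every continuous distance of this form for (7), whether or not the $\phi_i$ are eigenfunctions.

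With arbitrary Banach norms, both obstructions disappear. For an IES system, $\sup_{t,u}e^{\lambda t}|X_t^u(x)-X_t^u(y)|$ is a distance on $\mathcal X$ in which $X_t^u$ has Lipschitz constant at most $e^{-\lambda t}$. The Lipschitz-free space over this distance turns Lipschitz maps into linear operators of the same norm [20]. So **C1** and **C3** hold there in every dimension. The two thresholds arise from requiring a common *quadratic* certificate.

## VI. Examples

The network (7), with $K$ as in Theorem 3, behaves differently for two, three and four agents.

### A. Two Agents

In the plane, $|v|_\infty=\frac12(|v_1+v_2|+|v_1-v_2|)$. So $|x-y|_\infty$ is of negative type, and there is a map $\phi$ with $D(x,y)=|x-y|_\infty$. This is a quadratic lift with $\mu=1/2$.

### B. Three and Four Agents

For $n=3$ this construction fails, since no nonconstant continuous function of $|x-y|_\infty$ is positive definite on $\mathbb R^3$ [18].

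There is also no input-independent Riemannian contraction metric $M(x)$. Step 1 of the proof of Theorem 3 needs only $n\ge3$, and in (7) tangent vectors evolve like differences of states. If $M$ is the value of such a metric at the center of $Q$, it follows that $|v'|_M\le|v|_M$ whenever $|v'|_\infty\le\theta|v|_\infty$. For the coordinate vectors $e_1,e_2$, the parallelogram law then gives
$$2\theta^2\big(|e_1|_M^2+|e_2|_M^2\big)=|\theta(e_1+e_2)|_M^2+|\theta(e_1-e_2)|_M^2\le|e_1|_M^2+|e_2|_M^2 .$$
This is impossible because $2\theta^2>1$. In particular, no quadratic lift is a $C^1$ immersion, since it would pull back the inner product to such a metric.

Theorem 2 nevertheless provides a regular quadratic lift for three agents. By Theorem 3, with a fourth agent no quadratic lift exists.

## VII. Concluding Remarks

For systems with inputs on compact domains, we have determined the dimensions in which incremental exponential stability always has a lifted quadratic certificate with input-independent observables. These are $n\le3$ if the lifted dynamics may be nonlinear, and $n=1$ if they must be linear. In every dimension, product contraction metrics characterize the IES systems that have a bi-Hölder, robust certificate.

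The negative results are worst-case statements, and our examples use large input sets. It remains open to characterize the individual systems that have Koopman lifts, and to decide what happens for $\ell^p$ certificates with $2<p<\infty$.

## Appendix: Proof of Lemma 1

Choose $T$ with $\kappa e^{-\lambda T/2}\le1/2$. The first two derivatives of $f$ are bounded. So $X_t^u$ and $\partial_xX_t^u$ are Lipschitz in $x$, uniformly in $u$ and $t\le T+1$.

*(i)* Since $\mathcal X$ is the closure of its interior, IES gives $|\partial_xX_t^u|\le\kappa e^{-\lambda t}$ on $\mathcal X$. Hence, on some open set $\mathcal O\supset\mathcal X$, we have $e^{\lambda t/2}|\partial_xX_t^u|\le1$ for all $u$ and $t\in[T,T+1]$. Define
$$N(x,v)=\sup_{u,\ 0\le t\le T}e^{\lambda t/2}|\partial_xX_t^u(x)v| .$$
This is a norm in $v$, with $|v|\le N\le C|v|$ and $|N(x,v)-N(x',v)|\le C|x-x'||v|$.

For $x\in\mathcal O$, extending the supremum to $t\le T+1$ does not change it. Concatenating inputs therefore gives
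$$N\big(X_s^u(x),\partial_xX_s^u(x)v\big)\le e^{-\lambda s/2}N(x,v),\qquad0\le s\le1 .$$
Over time $s$, a $\delta$-perturbation changes the state by at most $\delta s+o(s)$ and the tangent vector by at most $\delta s|v|+o(s)$. So the upper right Dini derivative of $N$ along the perturbed system is at most $(-\lambda/2+2C\delta)N$. Take $\delta=\lambda/(8C)$.

*(ii)* Define
$$V_0(x,y)=\sup_{u,\ 0\le t\le T}e^{\lambda t/2}|X_t^u(x)-X_t^u(y)| .$$
This function is symmetric and Lipschitz, with $|x-y|\le V_0\le C|x-y|$. The compact set $\mathcal Z=\mathcal X^2\cap\{V_0\ge r/4\}$ does not meet the diagonal. So on a neighborhood of $\mathcal Z$ we have $e^{\lambda t/2}|X_t^u(x)-X_t^u(y)|\le|x-y|$ for all $u$ and $t\in[T,T+1]$.

As in (i), it follows that $\dot V_0\le-\lambda V_0/2$ for every $u\in\mathcal U$, at each point of that neighborhood where $V_0$ is differentiable. The gradient of $V_0$ is bounded and $f$ is uniformly continuous. Hence a sufficiently fine symmetric mollification $V_1$ satisfies $|V_1-V_0|\le r/4$ everywhere and $\dot V_1<0$ on $\mathcal Z$. The function $V=V_1-r/2$ has the required properties. ∎

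## References

[1] B. Yi and I. R. Manchester, "On the equivalence of contraction and Koopman approaches for nonlinear stability and control," arXiv:2103.15033, 2021.

[2] W. Lohmiller and J.-J. E. Slotine, "On contraction analysis for non-linear systems," *Automatica*, vol. 34, 1998.

[3] F. Forni and R. Sepulchre, "A differential Lyapunov framework for contraction analysis," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[4] A. Mauroy and I. Mezić, "A spectral operator-theoretic framework for global stability," in *Proc. IEEE Conf. Decision and Control*, 2013.

[5] M. D. Kvalheim and P. Arathoon, "Linearizability of flows by embeddings," arXiv:2305.18288, 2023.

[6] M. D. Kvalheim and E. D. Sontag, "Global linearization of asymptotically stable systems without hyperbolicity," arXiv:2502.07708, 2025.

[7] X. Shang, M. Haseli, J. Cortés, and Y. Zheng, "On the existence of Koopman linear embeddings for controlled nonlinear systems," arXiv:2602.14537, 2026.

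[8] J. Morris, X. Ye, and W. Tang, "Koopman modeling and stabilization of discrete-time nonlinear control systems: Bilinearity on a reproducing kernel Hilbert space," arXiv:2606.10344, 2026.

[9] L. Grüne, E. D. Sontag, and F. R. Wirth, "Asymptotic stability equals exponential stability, and ISS equals finite energy gain—if you twist your eyes," *Syst. Control Lett.*, vol. 38, 1999.

[10] P. A. Parrilo and A. Jadbabaie, "Approximation of the joint spectral radius using sum of squares," *Linear Algebra Appl.*, vol. 428, 2008.

[11] C. M. Zagabe and A. Mauroy, "Uniform global stability of switched nonlinear systems in the Koopman operator framework," *SIAM J. Control Optim.*, 2025.

[12] N. J. Kalton, A. Koldobsky, V. Yaskin, and M. Yaskina, "The geometry of $L_0$," *Canad. J. Math.*, vol. 59, 2007.

[13] D. Angeli, "A Lyapunov approach to incremental stability properties," *IEEE Trans. Autom. Control*, vol. 47, 2002.

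[14] Y. Lin, E. D. Sontag, and Y. Wang, "A smooth converse Lyapunov theorem for robust stability," *SIAM J. Control Optim.*, vol. 34, 1996.

[15] C. Berg, J. P. R. Christensen, and P. Ressel, *Harmonic Analysis on Semigroups*. Springer, 1984, ch. 3.

[16] A. Koldobsky, "Positive definite functions and stable random vectors," *Israel J. Math.*, vol. 185, 2011.

[17] H. Gimperlein, M. Goffeng, and N. Louca, "Semiclassical analysis of a nonlocal boundary value problem related to magnitude," *J. Anal. Math.*, 2024.

[18] J. K. Misiewicz, "Positive definite norm dependent functions on $\ell^\infty$," *Statist. Probab. Lett.*, vol. 8, 1989.

[19] L.-A. Gottlieb and R. Krauthgamer, "A nonlinear approach to dimension reduction," *Discrete Comput. Geom.*, vol. 54, 2015.

[20] G. Godefroy and N. J. Kalton, "Lipschitz-free Banach spaces," *Studia Math.*, vol. 159, 2003.
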